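# On the limits of linear and semidefinite formulations for radio resource allocation with a common transmission rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming; Extended formulations; Semidefinite programming; Radio resource allocation

## Abstract

In 4G and 5G systems, all channels given to a user in a time slot carry the same data rate. Zhao and Yuan compared integer programming formulations of the resulting weighted sum-rate problem, and found a compact model, SEP, whose linear programming bound is the strongest among them. If users have no minimum rates, standard rounding shows that the optimum is at least $1-1/e$ times this bound. We prove that no formulation of moderate size has a better worst-case guarantee. For every $\varepsilon>0$, there are a fixed rate table and systems with at most $n$ users and $n$ channels for which every linear or semidefinite formulation with ratio $1-1/e+\varepsilon$ has size $2^{\Omega(\sqrt n)}$. The formulation may depend arbitrarily on the channel conditions. We require only that its constraints do not depend on the user weights. For the rate table used by Zhao and Yuan, the same size is needed to reach ratio $0.866$. If minimum rates are allowed, then for every table with at least two positive rates, even ratio $n^{-1/5}$ requires size $2^{n^{1/9}}$ in the worst case. The results use no complexity assumption.

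## 1. Introduction

A base station in a 4G or 5G network decides, about once per millisecond, which user receives each frequency channel. It must also choose a single transmission rate for each user, and every channel given to the user has to support that rate. The goal is to maximize a weighted sum of the users' total rates, where the weights express priorities such as fairness or queue length. This problem is known as channel allocation with common rate (CACR).

Zhao and Yuan (2024) proposed to approach real-time solution through mathematical modeling. They derived several integer formulations and ranked their linear programming (LP) relaxations. The best bound is shared by a column-oriented model and a compact model called SEP. Their experiments also indicate that a tighter relaxation leads to better schedules. It is therefore natural to ask whether further modeling effort can pay off. One could add valid inequalities, introduce auxiliary variables, turn to semidefinite programming, or design a separate model for each channel state.

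In this paper, we analyze all these options at once. We say that a formulation has ratio $\alpha$ if the optimum is at least $\alpha$ times its bound for all weights. As in the models of Zhao and Yuan, the weights enter the objective function only. We obtain the following results, where $n$ bounds the numbers of users and channels.

- Without minimum rates, the best ratio that polynomial-size linear or semidefinite formulations can guarantee over all rate tables is exactly $1-1/e$. SEP attains it, and any constant improvement requires size $2^{\Omega(\sqrt n)}$ (Corollary 9).
- The obstacle is not confined to artificial rate tables. Theorem 8 gives an explicit limit below one for every table of at least two positive rational rates. For the table in the experiments of Zhao and Yuan, the limit is below $0.866$.
- With minimum rates and at least two positive rates in the table, no formulation of size below $2^{n^{1/9}}$ can guarantee ratio $n^{-1/5}$ (Theorem 11).

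These are worst-case statements, and they do not conflict with the small gaps observed on random instances. They show that a better general guarantee cannot be obtained by finding a better compact model.

## 2. Literature review

Scheduling with one rate per user has mainly been studied from the algorithmic side. Ragaleux et al. (2016) prove NP-hardness for a downlink model and propose a relaxation-based procedure. Huang et al. (2021) implement a parallel search on graphics processors. Zhao and Yuan (2024) compare specific formulations. We are not aware of earlier lower bounds on the size of formulations of CACR.

The guarantee $1-1/e$ comes from a well-known rounding argument. It appears for max-buying pricing (Aggarwal et al., 2004; Fernandes and Schouery, 2013), where products, customers and prices play the roles of users, channels and rates. It also appears for welfare maximization with fractionally subadditive utilities (Feige, 2009). For related coverage and welfare problems, it is NP-hard to do better (Feige, 1998; Khot et al., 2008). We borrow from pricing the use of widely separated value scales, see Briest and Krysta (2006).

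The study of formulation size through matrix factorizations began with Yannakakis (1991). It was extended to semidefinite programs by Gouveia et al. (2013) and to approximation by Braun et al. (2015). For constraint satisfaction problems, Chan et al. (2016) and Kothari et al. (2017) bound the size of LPs. Lee et al. (2015) treat semidefinite programs by approximating the factors with squares of low-degree polynomials.

Much stronger semidefinite bounds have appeared recently. OpenAI (2026) proves an exponential bound for perfect matching. Kothari and Lin (2026) prove a nearly exponential bound for approximating Max 3-XOR, by factorizing a noise-smoothed matrix function. The preprint arXiv:2612.35578 derives exponential bounds from bounded independence. Section 5 belongs to this line of work, and we do not claim its general principle as new. We give a short, complete proof of the version that we need, in which the noise may be arbitrarily weak. Its exponent is smaller than those obtained in the settings just cited.

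Our contribution is the bounds for CACR. In the usual model for constraint satisfaction, the objective function selects the constraints of the instance. In CACR it provides just one number per user, so it cannot select channels or change their quality, and the formulation knows all conflicts in advance. The closest result in this respect is that of Bazzi et al. (2019) for weighted vertex cover on a fixed graph. Our construction fixes a hypergraph and varies only its labels, as with universal factor graphs (Feige and Jozeph, 2012). It uses pairwise independence in the manner of Austrin and Mossel (2009) and Benabbas et al. (2012).

## 3. Problem definition

There are $I$ users, $L$ channels, and a table of positive rates $v_1<\dots<v_R$. For user $i$ and channel $\ell$, the index of the highest supported rate is $r_{i\ell}$. The value $r_{i\ell}=0$ means that no positive rate is supported. An allocation selects one rate for each user and gives each channel to at most one user, for whom it must support the selected rate.

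The total rate $p_i$ of user $i$ is the selected rate times the number of channels received. It may be subject to demand bounds $\underline d_i\le p_i\le\bar d_i$, and we call $\underline d_i$ the minimum rate.

We refer to these data as a *system*. Let $\mathcal P$ be the finite set of vectors $p=(p_i)$ of feasible allocations. All systems considered are feasible. Every $p_i$ lies in $[0,U]$, where $U=Lv_R$. For positive weights $w$, CACR asks for
$$\mathrm{OPT}(w)=\max_{p\in\mathcal P}\,w\cdot p .$$

A *formulation* of a system has variables $p$ and any number of auxiliary variables. Its constraints are any number of linear equations and one condition $S\succeq0$, where $S$ is a symmetric matrix of order $M$ that is affine in the variables. In addition, $b\ge0$ auxiliary variables may be required to be binary. The projection $K$ of the feasible set onto $p$ must contain $\mathcal P$.

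The *size* of the formulation is $N=2^b(M+1)$, and its bound is
$$\mathrm{UB}(w)=\sup_{p\in K}\,w\cdot p .$$
The formulation has *ratio* $\alpha$ if $\mathrm{OPT}(w)\ge\alpha\,\mathrm{UB}(w)$ for all positive $w$. The same inequality then holds for nonnegative $w$. To see this, apply it to $w+\eta\mathbf 1$ and a fixed point of $K$, and let $\eta\to0$.

**Remark 1.** An LP with $M$ inequalities is the case of a diagonal $S$ with $b=0$. Several semidefinite or second-order cone constraints can be placed as blocks of $S$. The definition covers cutting planes and lift-and-project strengthenings that are generated without reference to $w$. It places no limit on the coefficients or on the time needed to construct the model. It does not cover cuts or branching decisions chosen after $w$ is known. □

Without minimum rates, the LP relaxation of SEP is the following, where $\bar n_{ir}=\lfloor\bar d_i/v_r\rfloor$ and $y_{ir\ell}$ is present only for $r\le r_{i\ell}$.
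$$
\begin{aligned}
&p_i=\sum_{r,\ell}v_r\,y_{ir\ell},\qquad \sum_r x_{ir}=1,\qquad x\ge0,\\
&0\le y_{ir\ell}\le x_{ir},\qquad \sum_{i,r}y_{ir\ell}\le1,\qquad \sum_\ell y_{ir\ell}\le\bar n_{ir}x_{ir}.
\end{aligned}\tag{1}
$$
It is a formulation of size $O(IRL)$.

## 4. Guarantee of the compact model

We first record what (1) achieves. The arguments are known and are included for completeness. The second is the rounding of Goemans and Williamson (1994) when $R=2$, and is the one behind the corresponding bounds of Feldman et al. (2011) in general.

**Proposition 1.** *Without minimum rates, (1) has ratio $1-1/e$. Without any demand bounds and for $R\ge2$, it has ratio $1-(1-1/R)^R$.*

**Proof.** Take a feasible point of (1). Independently, each user $i$ selects rate $r$ with probability $x_{ir}$. It then claims a random set of at most $\bar n_{ir}$ channels that contains $\ell$ with probability $y_{ir\ell}/x_{ir}$. Such a distribution exists because a box with one cardinality constraint is an integral polytope. Each channel goes to a claimant with the largest $w_iv_r$, which gives a feasible allocation.

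Fix $\ell$ and $z\ge0$, and let $\pi_i$ be the sum of $y_{ir\ell}$ over the rates with $w_iv_r>z$. Since $\sum_i\pi_i\le1$, the channel earns more than $z$ with probability
$$1-\prod_i(1-\pi_i)\ge(1-1/e)\sum_i\pi_i .$$
Integrating over $z$ and summing over $\ell$ proves the first statement.

For the second, let $g(x)=1-(1-1/R)^{Rx}$. By concavity, $\sum_rg(x_{ir})\le Rg(1/R)=1$. Hence user $i$ can select each rate $r$ with probability at least $g(x_{ir})$, and claim all channels supporting it. As $g$ is increasing and subadditive, and $x_{ir}\ge y_{ir\ell}$, the user claims $\ell$ at a value above $z$ with probability at least $g(\pi_i)$. The channel thus earns more than $z$ with probability at least $g(\sum_i\pi_i)\ge g(1)\sum_i\pi_i$, and we conclude as before. □

## 5. Analysis of general formulations

In this section we consider weights that are generated from a string of symbols. We show that if a small formulation gives a low bound for almost all strings, then the optimum cannot be high on average for any distribution of strings with enough independence.

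### 5.1. Factorization

The first lemma combines the standard factorization theorem (Gouveia et al., 2013; Braun et al., 2015) with a rescaling as in Briët et al. (2015).

**Lemma 2.** *Consider a formulation of size $N$, a number $c\le IU$, and a set $\mathcal W$ of nonnegative weight vectors with $\mathrm{UB}(w)\le c$. There are positive semidefinite matrices $A(w)$, $w\in\mathcal W$, and $B(p)$, $p\in\mathcal P$, of order $N$, such that*
$$c-w\cdot p=IU\operatorname{tr}\big(A(w)B(p)\big),\qquad \operatorname{tr}A(w)\le1,\qquad \operatorname{tr}B(p)\le N .$$

**Proof.** Suppose first that $b=0$. Let $z_0$ be a relative interior point of the feasible set. If $S(z_0)a=0$, then the affine function $a^{\mathsf T}S(z)a$ is nonnegative on the feasible set and zero at $z_0$, so it vanishes on the feasible set. Hence $S(z)a=0$ on the feasible set and on its affine hull.

Restrict the variables to this hull, and restrict $S$ to the orthogonal complement of $\ker S(z_0)$. The feasible set is unchanged, and $z_0$ is now strictly feasible. Conic duality gives $C_w\succeq0$ and $\mu_w\ge0$ with
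$$c-w\cdot p=\operatorname{tr}(C_wS(z))+\mu_w$$
for every feasible $z$ that projects to $p$. Choosing one such $z$ for each $p\in\mathcal P$ gives a factorization $c-w\cdot p=\operatorname{tr}(A'(w)B'(p))$ of order at most $M+1$.

For $b>0$, do this for each feasible assignment of the binary variables. Let $A'(w)$ be the direct sum of the resulting matrices. Let $B'(p)$ be nonzero only in the block of one assignment that is compatible with $p$. The order is at most $N$.

It remains to rescale. Restrict all matrices to the range of $\sum_pB'(p)$; if this range is zero, take all matrices to be zero. Choose a convex combination $\bar B$ of the $B'(p)$ with maximum determinant. First-order optimality gives $\operatorname{tr}(\bar B^{-1}B'(p))\le N$ for all $p$. Put
$$A(w)=\bar B^{1/2}A'(w)\bar B^{1/2}/(IU),\qquad B(p)=\bar B^{-1/2}B'(p)\bar B^{-1/2}.$$
Then $\operatorname{tr}A(w)$ is a convex combination of the numbers $(c-w\cdot p)/(IU)\le1$. Pad the matrices with zeros if needed. □

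### 5.2. Noise and squares

Let $\Sigma$ be an alphabet of $q\ge2$ symbols, identified with $\mathbb Z_q$. A matrix-valued function $H$ on $\Sigma^m$ has a Fourier expansion. The degree of a character is its number of nonzero entries, and $H^{\le d}$ denotes the part of $H$ of degree at most $d$. We write $|H|$ for the Frobenius norm, and $\|H\|_\theta=(\mathbb E|H(\xi)|^\theta)^{1/\theta}$ for uniform $\xi$.

The noise operator is $T_sH(\xi)=\mathbb E H(\xi')$. Here each symbol of $\xi$ is independently kept with probability $e^{-s}$ and otherwise redrawn uniformly. The operator multiplies the part of degree $j$ by $e^{-sj}$.

We use the hypercontractive inequality (O'Donnell, 2014, Chapter 10). If $H$ has degree at most $j$ and $\theta>2$, then
$$\|H\|_\theta\le\big(\sqrt{\theta-1}\;q^{1/2-1/\theta}\big)^j\,\|H\|_2 .\tag{2}$$
The matrix case follows from the scalar case by the triangle inequality in $L_{\theta/2}$.

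A random string $Y$ is *$D$-wise independent* if any $D$ of its symbols are independent and uniform. A function of degree at most $D$ then has the same mean at $Y$ as at a uniform string. Put $d=\lfloor D/2\rfloor$ and $\Psi_sH=(T_sH)^{\le d}$. Since $|\Psi_sH|^2$ has degree at most $D$,
$$\mathbb E\,|\Psi_sH(Y)|\le\|\Psi_sH\|_2\le\|H\|_2 .\tag{3}$$

The next lemma writes a smoothed positive semidefinite function as a sum of smoothed squares and a small remainder.

**Lemma 3.** *Let $0\preceq A\preceq\mathrm{Id}$ on $\Sigma^m$, let $\tau>0$, and let $k\ge1$ be an integer. There are functions $0\preceq A_j\preceq4^{-j}\mathrm{Id}$, $j=0,\dots,k$, such that, with $F_j=T_\tau(A_j^{1/2})$,*
$$T_{k\tau}A=\sum_{j=0}^{k-1}T_{(k-1-j)\tau}(F_j^2)+A_k .$$

**Proof.** Define $A_0=A$ and $A_{j+1}=T_\tau A_j-F_j^2$. The identity follows by telescoping.

For the bounds, fix $\xi$ and let $X=A_j(\xi')^{1/2}$, where $\xi'$ is the noisy copy of $\xi$. Then
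$$A_{j+1}(\xi)=\mathbb E(X-\mathbb EX)^2\succeq0 .$$
By induction, $0\preceq X\preceq2^{-j}\mathrm{Id}$. With $a=2^{-j-1}$, we obtain
$$A_{j+1}(\xi)=\mathbb E(X-a\,\mathrm{Id})^2-(\mathbb EX-a\,\mathrm{Id})^2\preceq a^2\,\mathrm{Id}.\qquad\square$$

For a symmetric matrix $H$, let $\lambda^-(H)=\max\{0,-\lambda_{\min}(H)\}$. This function is subadditive and at most $|H|$.

**Lemma 4.** *Let $0<\sigma\le1$, and let the integer $k\ge1$ satisfy*
$$D\ge24\,k^2\sigma^{-2}\ln(3q/\sigma).\tag{4}$$
*If $Y$ is $D$-wise independent and $0\preceq A\preceq\mathrm{Id}$ has order $N$, then*
$$\mathbb E\,\lambda^-\big(\Psi_{2\sigma}A(Y)\big)\le5kNe^{-k}.$$

**Proof.** Set
$$\Lambda=\ln(3q/\sigma),\qquad \tau=\sigma/k,\qquad d_1=\lceil k^2/\sigma\rceil,\qquad d_2=\lceil2(2+\Lambda)d_1/\sigma\rceil .$$
As $\Lambda>3/2$, we have $d_1+d_2\le(6+2\Lambda)d_1/\sigma\le12\Lambda k^2/\sigma^2$. Thus $d_1+d_2\le d$.

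By Lemma 3, $\Psi_{2\sigma}A$ is the sum of $\Psi_\sigma A_k$ and $k$ terms $\Psi_s(F^2)$, where $s\ge\sigma$ and $F$ is one of the $F_j$. By (3), the term $\Psi_\sigma A_k$ contributes at most $\sqrt N4^{-k}\le Ne^{-k}$. It suffices to show that each other term contributes at most $4Ne^{-k}$.

Let $Q=F^{\le d_1}$ and $Q'=F^{\le d_2}$. The operator norm of $F$ is at most one everywhere, and $F$ is the image under $T_\tau$ of a function with the same property. Hence $\|Q\|_2,\|Q'\|_2\le\sqrt N$, and
$$\|Q'-Q\|_2\le\|F-Q\|_2\le\sqrt Ne^{-\tau d_1}\le\sqrt Ne^{-k}.$$
Write
$$F^2=Q^2+F(F-Q)+(Q'-Q)Q+(F-Q')Q .$$
We examine the four terms in turn.

1. The degree of $Q^2$ is at most $d$. Hence $\Psi_s(Q^2)=T_s(Q^2)\succeq0$ everywhere.

2. By (3), $\mathbb E|\Psi_s(F(F-Q))(Y)|\le\|F-Q\|_2\le Ne^{-k}$.

3. The degree of $(Q'-Q)Q$ is at most $d$, so $\Psi_s$ acts on it as $T_s$. A noisy copy $Y'$ of $Y$ is again $D$-wise independent. By the Cauchy–Schwarz inequality,
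$$\mathbb E|\Psi_s((Q'-Q)Q)(Y)|\le\mathbb E\big[\,|(Q'-Q)(Y')|\,|Q(Y')|\,\big]\le\|Q'-Q\|_2\|Q\|_2\le Ne^{-k}.$$

4. Let $\theta=2+\sigma/q$ and $\theta'=2+4q/\sigma$, so that $1/\theta+1/\theta'=1/2$. The base in (2) is at most $e^{\sigma/2}$ for $\theta$, and at most $e^\Lambda$ for $\theta'$. Hölder's inequality gives $\|Q'Q\|_2\le Ne^{\sigma d_2/2+\Lambda d_1}$, and also $\|FQ\|_2\le\sqrt N$. All characters in $(F-Q')Q$ have degree above $d_2-d_1$. By the first inequality in (3),
$$\mathbb E|\Psi_s((F-Q')Q)(Y)|\le2Ne^{-\sigma(d_2-d_1)+\sigma d_2/2+\Lambda d_1}\le2Ne^{-d_1}\le2Ne^{-k}.$$

Thus $\Psi_s(F^2)(Y)$ differs from a positive semidefinite matrix by at most $4Ne^{-k}$ in expected norm, and the result follows. □

### 5.3. From uniform strings to independent strings

**Proposition 5.** *Let $Y\in\Sigma^m$ be $D$-wise independent, and let $p\in\mathcal P$ be a random vector that may depend on $Y$. Let $w:\Sigma^m\to[0,1]^I$ be such that each $w_i$ depends on at most $t\le D/2$ symbols. Let $\sigma$ and $k$ be as in Lemma 4. Suppose a formulation of size $N$ satisfies $\mathrm{UB}(w(\xi))\le c$ for all but a fraction $\delta<1$ of the strings $\xi$. Then*
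$$e^{-2\sigma t}\,\mathbb E[w(Y)\cdot p]\le c+IU\big(2\sqrt\delta+5kN^2e^{-k}\big).\tag{5}$$

**Proof.** We have $c\ge0$. We may assume $c\le IU$, as otherwise (5) is trivial. Let $\chi$ be the indicator function of the exceptional strings. Apply Lemma 2, and put $A(\xi)=A(w(\xi))$ if $\chi(\xi)=0$, and $A(\xi)=0$ otherwise. For every $\xi$ and every fixed $p\in\mathcal P$,
$$(1-\chi(\xi))\,(c-w(\xi)\cdot p)=IU\operatorname{tr}\big(A(\xi)B(p)\big).$$
Apply the linear operator $\Psi=\Psi_{2\sigma}$ in the variable $\xi$. Then evaluate the resulting identity at the random pair $(Y,p)$:
$$c-\sum_ip_i\Psi w_i(Y)-c\,\Psi\chi(Y)+\sum_ip_i\Psi(\chi w_i)(Y)=IU\operatorname{tr}\big(\Psi A(Y)\,B(p)\big).$$

Since $\operatorname{tr}B(p)\le N$, Lemma 4 shows that the mean of the right-hand side is at least $-5IUkN^2e^{-k}$. By (3), the two terms containing $\chi$ have total absolute mean at most $2IU\sqrt\delta$.

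Finally, $w_i$ has degree at most $t\le d$, so $\Psi w_i=T_{2\sigma}w_i$. This is at least $e^{-2\sigma t}w_i$ everywhere, because with probability at least $e^{-2\sigma t}$ none of the relevant symbols is redrawn. Taking expectations gives (5). □

## 6. Systems without demand bounds

We now construct the systems for the main result. The weights will select a subset of the users. For almost all selections, a constant fraction of the channels cannot be used at their best rate. For a suitable highly independent selection, all channels can.

### 6.1. A labeled hypergraph

Let $q$ be a prime power, let $h=q+1$, and enumerate the field $\mathbb F_q$ as $\omega_1,\dots,\omega_q$. Put
$$\mu=q(1-1/q)^{h}.$$

Consider a list $E$ of edges $e=(e_1,\dots,e_h)$, each an $h$-tuple of vertices from $\{1,\dots,V\}$. A pair $(e,j)$ is a *position*. A *labeling* $\xi$ assigns an element of $\mathbb F_q$ to each position. A *level map* is a function $f:\{1,\dots,V\}\times\mathbb F_q\to\{1,\dots,q\}$. We say that $f$ *misses* the pair $(e,r)$ under $\xi$ if
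$$f(e_j,\ \omega_r+\xi_{e,j})\ne r\quad\text{for all } j=1,\dots,h .$$
In a set of edges, a position is *shared* if its vertex also occurs at another position of that set.

**Lemma 6.** *For every $0<\eta<1$ there are constants $\Delta,t,\gamma>0$ such that, for all large $V$, there is a list $E$ with $(1-\eta)\Delta V\le|E|\le\Delta V$ and the following properties.*

*(a) Every vertex occurs at no more than $t$ positions.*

*(b) Every nonempty set of at most $\gamma V$ edges contains an edge with at most two shared positions.*

*(c) For all but a fraction $e^{-V}$ of the labelings, every level map misses at least $(\mu-2\eta q)\Delta V$ pairs.*

**Proof.** Let $\Delta=\lceil(q\ln q+2)/(2\eta^2)\rceil$. Draw $\Delta V$ edges, choosing all their vertices independently and uniformly.

For (c), draw the labels uniformly as well. Fix $f$, and let $\rho_r$ be the fraction of its arguments that are mapped to $r$. For fixed $e$ and $r$, the $h$ arguments $(e_j,\omega_r+\xi_{e,j})$ are independent and uniform. The expected number of pairs missed at $e$ is therefore $\sum_r(1-\rho_r)^h$, which is at least $\mu$ by convexity.

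The numbers of pairs missed at different edges are independent and lie in $[0,q]$. By Hoeffding's inequality and a union bound, some $f$ misses fewer than $(\mu-\eta q)\Delta V$ pairs with probability at most
$$q^{qV}e^{-2\eta^2\Delta V}\le e^{-2V}.$$
By Markov's inequality, with probability at least $1-e^{-V}$ over the edges, this happens for at most a fraction $e^{-V}$ of the labelings.

For (b), suppose each of $j$ edges has at least three shared positions. Reading their $hj$ positions in order, at least $3j/2$ positions repeat an earlier vertex. For $hj\le V$, the probability that such a set of edges exists is at most
$$\binom{\Delta V}{j}2^{hj}\Big(\frac{hj}{V}\Big)^{3j/2}\le\Big(3\Delta\,2^hh^{3/2}\sqrt{j/V}\Big)^j .$$
Choose $\gamma\le1/h$ so that the last base is at most $1/10$ for $j\le\gamma V$. Then (b) fails with probability at most $1/9$.

For (a), let $t=\lceil2h^2\Delta/\eta\rceil$, and delete every edge containing a vertex that occurs more than $t$ times. The vertex at a given position has at most $h\Delta$ other occurrences in expectation. Hence an edge is deleted with probability at most $h^2\Delta/t\le\eta/2$. With probability at least $1/2$, at most $\eta\Delta V$ edges are deleted.

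For large $V$, the three events occur together with positive probability. Deletion preserves (b) and removes at most $\eta q\Delta V$ missed pairs, which gives (c). □

### 6.2. The system

Fix $q$ rational rates $\nu_1<\dots<\nu_q$ from the table, and put $\nu_0=0$. Define
$$\Gamma=\sum_{r=1}^q\frac{\nu_r}{\nu_r-\nu_{r-1}},\qquad \beta=1-\frac{q(1-1/q)^{q+1}}{\Gamma}.\tag{6}$$
Note that $\Gamma\ge q$ and $0<\beta<1$. Choose $Z>0$ such that all numbers $n_r=Z/(\nu_r-\nu_{r-1})$ are integers. Take $E$ from Lemma 6, and let $J_g$ be the set of positions of vertex $g$. The system is as follows.

- For each $e\in E$ and $r\in\{1,\dots,q\}$, there is a *block* $(e,r)$ of $n_r$ channels.
- For each vertex $g$, each $a\in\mathbb F_q$, and each $\phi\in\mathbb F_q^{J_g}$, there is a user $(g,a,\phi)$.
- If some position $(e,j)\in J_g$ satisfies $a=\omega_r+\phi_{e,j}$, then the highest rate of user $(g,a,\phi)$ on block $(e,r)$ is $\nu_r$. Otherwise the user has no positive rate on that block.

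There are no demand bounds. By Lemma 6(a), the numbers of users and channels are $O(V)$.

For a labeling $\xi$, let $w(\xi)$ give weight one to the users $(g,a,\phi)$ for which $\phi$ is the restriction of $\xi$ to $J_g$, and weight zero to all others. Each weight depends on at most $t$ labels. The system itself does not depend on $\xi$. Put $W=Z\Gamma\Delta V$.

**Lemma 7.** *The system has the following properties.*

*(a) $\mathrm{OPT}(w(\xi))\le(\beta+2\eta)W$ for all but a fraction $e^{-V}$ of the labelings.*

*(b) There are a $\lfloor\gamma V\rfloor$-wise independent labeling $Y$ and a random $p\in\mathcal P$ such that $w(Y)\cdot p\ge(1-\eta)W$ always holds.*

**Proof.** For (a), consider any allocation. The users of weight one are indexed by the pairs $(g,a)$. Let $f(g,a)=r$ if the rate selected for this user lies in $(\nu_{r-1},\nu_r]$. A user with a rate above $\nu_q$ receives no channel, and we give it an arbitrary level.

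The users of weight one that can use block $(e,r)$ are those indexed by $(e_j,\omega_r+\xi_{e,j})$. If $f$ misses $(e,r)$, each of them has a rate that is either unsupported on the block or at most $\nu_{r-1}$. The block then earns at most $n_r\nu_{r-1}=n_r\nu_r-Z$. Any other block earns at most $n_r\nu_r$. Since $\sum_rn_r\nu_r=Z\Gamma$, Lemma 6(c) bounds the total by
$$Z\Gamma\Delta V-Z(\mu-2\eta q)\Delta V\le(\beta+2\eta)W .$$

For (b), choose $\zeta_g\in\mathbb F_q$ for each vertex and $a_e,b_e\in\mathbb F_q$ for each edge, independently and uniformly. Put
$$\kappa_e=(a_e+b_e\omega_1,\ \dots,\ a_e+b_e\omega_q,\ b_e),\qquad Y_{e,j}=\kappa_{e,j}-\zeta_{e_j}.$$
Any two entries of $\kappa_e$ are independent and uniform. Moreover, some entry is zero: the last one if $b_e=0$, and one of the first $q$ otherwise.

Under the weights $w(Y)$, let the user of weight one indexed by $(g,a)$ select the rate $\nu_r$ with $\omega_r=a+\zeta_g$. For block $(e,r)$, take $j$ with $\kappa_{e,j}=0$. The user indexed by
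$$(e_j,\ \omega_r+Y_{e,j})=(e_j,\ \omega_r-\zeta_{e_j})$$
supports $\nu_r$ on this block and has selected exactly that rate. Give it the whole block. The resulting allocation has value $Z\Gamma|E|\ge(1-\eta)W$.

It remains to show that the labels on any set $E'$ of at most $\gamma V$ edges are jointly uniform. We use induction on $|E'|$. By Lemma 6(b), some $e\in E'$ has at most two shared positions. Condition on all $\kappa_{e'}$ with $e'\ne e$, and on all $\zeta_g$ except those at the unshared positions of $e$. This fixes the labels on $E'\setminus\{e\}$.

The labels at the shared positions of $e$ are then jointly uniform, by the pairwise independence of $\kappa_e$. Given $\kappa_e$ as well, the labels at its unshared positions are jointly uniform, because each involves its own $\zeta_g$. Hence the labels of $e$ are uniform and independent of those on $E'\setminus\{e\}$, which completes the induction. □

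### 6.3. The size of formulations

**Theorem 8.** *Fix a rate table, a prime power $q\le R$, and $q$ rational rates from the table. Let $\beta$ be given by (6). For every $\varepsilon>0$ there is $c_0>0$ such that the following holds for all large $n$. There is a system with this table, at most $n$ users, at most $n$ channels, and no demand bounds, for which every formulation of ratio $\beta+\varepsilon$ has size at least $2^{c_0\sqrt n}$.*

**Proof.** Choose $\eta>0$ so small that
$$\eta'=(1-\eta)^2-\frac{\beta+2\eta}{\beta+\varepsilon}>0 .$$
Use the system of Section 6.2, with $V=\Theta(n)$ chosen so that $I,L\le n$. Consider a formulation of ratio $\beta+\varepsilon$ and size $N$. By Lemma 7(a), it satisfies the assumption of Proposition 5 with
$$c=\frac{\beta+2\eta}{\beta+\varepsilon}\,W,\qquad \delta=e^{-V}.$$

Take $(Y,p)$ from Lemma 7(b), with $D=\lfloor\gamma V\rfloor$. Let $\sigma=\eta/(2t)$, so that $e^{-2\sigma t}\ge1-\eta$. Let $k$ be the largest integer satisfying (4). Then $k=\Theta(\sqrt n)$, and (5) gives
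$$\eta'W\le IU\big(2e^{-V/2}+5kN^2e^{-k}\big).$$
Here $W=\Theta(n)$ and $IU=O(n^2)$. Hence $N\ge e^{k/3}$ for large $n$. □

**Corollary 9.** *In each of the following cases, there are systems with at most $n$ users and $n$ channels, and no demand bounds, for which the stated ratio requires size $2^{\Omega(\sqrt n)}$.*

*(a) Ratio $1-1/e+\varepsilon$, for any $\varepsilon>0$ and a fixed rate table that depends on $\varepsilon$.*

*(b) Ratio $1-(1-1/R)^{R+1}+\varepsilon$, for any $\varepsilon>0$, any prime power $R$, and a fixed table of $R$ rates that depends on $\varepsilon$.*

*(c) Ratio $0.866$, for the rate table in Table 1 of Zhao and Yuan (2024).*

**Proof.** For (b), take $q=R$ and $\nu_r=\rho^r$ for an integer $\rho\ge2$. Then $\Gamma\le R\rho/(\rho-1)$, so
$$\beta\le1-(1-1/\rho)(1-1/R)^{R+1}.$$
Choose $\rho$ large and apply Theorem 8. Part (a) follows by choosing $R$ large.

For (c), take $q=3$ and the rates $0.158$, $0.433$ and $0.960$. Then
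$$\Gamma=1+\frac{433}{275}+\frac{960}{527}<4.397,\qquad \mu=\frac{16}{27},$$
so $\beta<0.8653$. □

To summarize, Proposition 1 and Corollary 9(a) show that SEP has the best worst-case ratio over all rate tables among formulations of size $2^{o(\sqrt n)}$, for systems without minimum rates. Suppose there are no demand bounds and the number of rates is a prime power $R$. Then the best ratio over all tables with $R$ rates lies between
$$1-(1-1/R)^R\quad\text{and}\quad1-(1-1/R)^{R+1},$$
and no such formulation improves on the guarantee of SEP by more than $1/(eR)$.

**Remark 2.** The size includes the factor $2^b$. The results therefore also apply to polynomial-size mixed-integer relaxations that keep $o(\sqrt n)$ variables binary. In the other direction, CACR is a network flow problem once the rates are selected (Zhao and Yuan, 2024, Proposition 2). Keeping the variables $x_{ir}$ binary thus gives an exact formulation of size $2^{O(n)}$ for a fixed table. □

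## 7. Systems with minimum rates

Zhao and Yuan observed that minimum rates make it harder to obtain feasible schedules from the LP. We show that they also rule out any constant ratio. The reason is that two rates suffice to encode logical constraints.

**Lemma 10.** *Fix a table with $R\ge2$. Let $\Phi$ be a satisfiable formula in conjunctive normal form, with some of its variables marked. There is a system of size linear in the length of $\Phi$, with one user for each marked variable, called its reporter, such that the following hold.*

*(a) Every satisfying assignment yields a feasible allocation in which the reporters of the true marked variables have total rate $v_1$.*

*(b) For every feasible allocation there is a satisfying assignment such that each reporter has total rate at most $v_1$, and zero if its variable is false.*

**Proof.** Count each mark as one extra positive occurrence of its variable. Following Tovey (1984), give each occurrence its own copy of the variable, and link the copies by a cycle of implication clauses. Each copy now occurs three times, once with one sign and twice with the other. Create one channel for each of these occurrences. Let $j=\lceil v_2/v_1\rceil\ge2$. The users are as follows.

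- Each copy has a user with minimum rate $v_2$. Its highest rate is $v_2$ on the channel of the literal that occurs once. It is $v_1$ on the two channels of the opposite literal, and on $j-2$ private channels.
- Each clause has a user with minimum rate $v_1$. Its highest rate is $v_1$ on the channels of the occurrences in that clause.
- Each reporter has no minimum rate. Its highest rate is $v_1$ on the channel of its mark.

No other positive rates are supported.

For (a), each copy user takes the channels of its false literal, together with its private channels if that literal occurs twice. Each clause user takes the channel of a true literal. The reporters of true variables take their channels.

For (b), a copy user that does not hold its channel of rate $v_2$ must hold all $j$ of its other channels. Hence it holds all channels of at least one of its two literals. Declare one such literal false. Every channel held by a clause user or a reporter then belongs to a true literal. All clauses are satisfied, including the implications, so the copies of each variable agree. □

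**Theorem 11.** *Fix any table with $R\ge2$. For all large $n$, there is a feasible system with this table, minimum rates, and at most $n$ users and $n$ channels, for which every formulation of ratio $n^{-1/5}$ has size at least $2^{n^{1/9}}$.*

**Proof.** Let $t$ be even, $G=2^t$, and $D=\sqrt G$. Consider a Boolean circuit whose input is a polynomial $f$ over $\mathbb F_G$ of degree below $D$. For each pair $(a,a')\in\mathbb F_G^2$, it has an output that is true exactly when $f(a)=a'$. Each bit of $f(a)$ is a parity of at most $Dt$ input bits, so $O(G^2t)$ binary gates suffice.

Let $\Phi$ express that all gates are evaluated correctly, mark the outputs, and apply Lemma 10. The system has $O(G^2t)$ users and channels. We can therefore choose $G=\Theta(\sqrt{n/\log n})$ such that $I,L\le n$.

View a string $\xi\in\{0,1\}^{Gt}$ as a function from $\mathbb F_G$ to itself. Let $w(\xi)$ give weight one to the reporters of the pairs $(a,\xi(a))$, and weight zero to all other users. Each weight depends on at most $t$ bits.

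By Lemma 10(b), $\mathrm{OPT}(w(\xi))$ is at most $v_1$ times the largest number of points at which $\xi$ agrees with a polynomial of degree below $D$. For uniform $\xi$, this number reaches $3D$ with probability at most
$$G^D\binom{G}{3D}G^{-3D}\le\frac{G^D}{(3D)!}\le\frac{G^D}{D^{3D}}=G^{-D/2}.$$
For large $n$ we have $n^{-1/5}\ge6/\sqrt G$. A formulation of ratio $n^{-1/5}$ thus satisfies the assumption of Proposition 5 with $c=Gv_1/2$ and $\delta=G^{-D/2}$.

Let $Y$ be the table of values of a uniformly random polynomial of degree below $D$. By interpolation, its bits are $D$-wise independent. Lemma 10(a) provides $p\in\mathcal P$ with $w(Y)\cdot p=Gv_1$.

Take $q=2$ and $\sigma=1/(4t)$, and let $k$ be the largest integer satisfying (4). Then $k=\Omega(G^{1/4}/t^2)$. Since $e^{-1/2}>0.6$, inequality (5) gives
$$0.1\,Gv_1\le IU\big(2G^{-D/4}+5kN^2e^{-k}\big).$$
As $IU=O(n^2)$, we obtain $N\ge e^{k/3}\ge2^{n^{1/9}}$ for large $n$. □

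The assumption $R\ge2$ is necessary. With a single rate, CACR is a network flow problem and has an exact LP of polynomial size.

## 8. Conclusions and future work

We have examined how much can be gained in CACR by modeling alone. Without minimum rates, SEP already attains the optimal worst-case ratio $1-1/e$ over all rate tables. No linear or semidefinite formulation of size $2^{o(\sqrt n)}$ with weight-independent constraints improves it by a constant, even if the formulation is designed for the channel state. With minimum rates, every polynomial-size formulation of this kind has a polynomially large gap on some systems. Better guarantees from compact formulations therefore require assumptions on the channels, relaxed demands, or constraints that depend on the weights.

Two quantitative questions remain open. First, our size bound is $2^{\Omega(\sqrt n)}$, whereas the exact formulation has size $2^{O(n)}$. The square root comes from the condition $D=\Omega(k^2)$ in Lemma 4. Second, we have not determined the optimal ratio for an individual rate table. For the nine positive rates used by Zhao and Yuan, and without demand bounds, Proposition 1 and Corollary 9 place it between $0.653$ and $0.866$.
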